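Claude

*Autonomous unpublished manuscript*

UDC 519.85

# THE ORACLE COST OF A SHARED CONVEX CONSTRAINT IN MINIMIZING THE SAVAGE FUNCTION

We count the first-order oracle calls needed to minimize Savage's regret function to accuracy $\varepsilon$. The $m\ge2$ losses and the constraint are convex and 1-Lipschitz, the feasible set lies in the unit ball of $E^n$, $n\ge2$, and Slater's condition holds with margin $\sigma$. Put $\Phi(\delta)=n\ln(1+1/(n\delta^2))$. For small $\varepsilon$ and $\sigma$, one deterministic method makes $O(m\Phi(\varepsilon))$ calls to the losses and $O(\min\{m\Phi(\sigma\varepsilon),\ mn\ln(1/\varepsilon)+\Phi(\sigma)\})$ calls to the constraint. The first bound is optimal, even among randomized methods. So is the second when $n\ge3$ and $m\le(c/\varepsilon)^{n/16}$. For explicitly known losses in fixed dimension, the optimal order of the number of constraint calls is found for every $m\ge2$. Arithmetic work is not counted.

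**Keywords:** *Savage function, convex constraints, oracle complexity, cutting planes.*

Savage's criterion [1] compares a decision with the best decision for the state of nature that occurs. With $m$ states and a convex feasible set, evaluating the criterion involves $m$ "internal" convex programs, and minimizing it adds an "external" one. Godonoaga, Blanutsa and Chumakov [2] run $m+1$ switching subgradient processes of Polyak's type [3] and prove convergence, without rates. All these programs have the same constraints. We ask whether each of them must be paid for in full, or whether what one process learns about the constraints can serve the others.

The complexity of a single convex program is classical [4–7]. Solving the programs separately takes $O(m/(\sigma\varepsilon)^2)$ or $O(mn\ln(1/(\sigma\varepsilon)))$ constraint calls. The bounds of [8] for a maximum of convex functions involve no unknown optimal values, and the regret methods of [9] keep a separate process for each state. Without a constraint qualification, zero-respecting methods cannot approximate even one optimal value in a prescribed number of steps [10]. We know of no earlier matching bounds for many programs with a common constraint oracle.

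Within the ranges stated below, there are three regimes.

- In high dimension nothing can be shared, and order $m/(\sigma\varepsilon)^2$ constraint calls are necessary.
- If $\sigma\le1/n$, the Slater margin is paid for only once. The order is $mn\ln(1/\varepsilon)+n\ln(1/\sigma)$.
- In fixed dimension, with known losses, the cost per state falls as $m$ grows. The total saturates at order $\ln(1/\sigma)+\varepsilon^{-(n-1)/2}$, whose second term is familiar from Dudley's approximation of convex bodies [11].

Let $B$ be the closed unit ball of $E^n$. Throughout, $n\ge2$, $m\ge2$, $0<\sigma\le1/8$ and $0<\varepsilon\le2^{-8}$. The letters $c,C$ denote positive absolute constants that may change from line to line. The losses $r_i(u)=r(u,Q_i)$, $i=1,\dots,m$, and the constraint function $F$ are convex and 1-Lipschitz on $E^n$, and

$$K=\{u:F(u)\le0\}\subseteq B,\qquad F(u_0)\le-\sigma\ \text{ for some }u_0. \tag{1}$$

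In particular $u_0+\sigma B\subseteq K$. A method knows $n,m,\varepsilon,\sigma$, but not $u_0$. Put

$$r_i^*=\min_K r_i,\qquad R_S(u)=\max_i\,[r_i(u)-r_i^*],\qquad R_S^*=\min_K R_S .$$

An *$\varepsilon$-solution* is a point $u\in K$ with $R_S(u)\le R_S^*+\varepsilon$. A *call* to $F$, or to one loss, returns the value and a subgradient at a chosen point. A method must work whichever subgradients are returned.

**Remark.** Several constraints are combined into their maximum. A simple set $U$, as in [2], can be included through its signed distance function. Condition (1) then requires $u_0+\sigma B\subseteq U$.

**Remark.** It suffices to solve $m+1$ programs over $K$ to accuracy $\varepsilon/2$. The internal ones give $\alpha_i\in[r_i^*,r_i^*+\varepsilon/2]$. The external objective $\max_i(r_i-\alpha_i)$ lies between $R_S-\varepsilon/2$ and $R_S$, so its $\varepsilon/2$-minimizers are $\varepsilon$-solutions. One call to this objective costs $m$ calls to the losses.

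Define

$$\Phi(\delta)=n\ln\Big(1+\frac1{n\delta^2}\Big),\qquad T=\min\Big\{m\Phi(\sigma\varepsilon),\ mn\ln\frac1\varepsilon+\Phi(\sigma)\Big\}. \tag{2}$$

For $0<\delta\le1\le a$ we use, without further mention, the elementary inequalities

$$(\ln2)\min\{n,\delta^{-2}\}\le\Phi(\delta)\le\delta^{-2},\qquad \Phi(\delta)\le\Phi(\delta/a)\le a^2\Phi(\delta).$$

We now describe a process that minimizes one convex 1-Lipschitz function $f$ over $K$ to accuracy $\varepsilon$. It keeps constraint cuts and objective cuts in different polyhedra and couples their centers of gravity. Separate outer approximations and exponentially weighted centers were used for decomposable problems in [12].

Let $\gamma_\tau$ be the Gaussian measure $N(0,\tau^2I)$. For $0<\delta\le1$ put $\tau=\frac12\max\{\delta,n^{-1/2}\}$, and let $\nu_\delta$ be the restriction of $\gamma_\tau$ to $(2+2\tau\sqrt n)B$, without normalization.

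The process receives a weight $M\ge1$, a measure $\nu$ from this family, and a polyhedron $P\supseteq K$. It starts with $J=\emptyset$ and $L=E^n$. It continues as long as there is a point $x$ with

$$x\in P\cap B,\qquad \langle f'(v),x-v\rangle<-\varepsilon\quad\text{for all }v\in J. \tag{3}$$

At each step it minimizes over $\theta\in E^n$ the function

$$\psi(\theta)=\ln\int_P e^{M\langle\theta,u\rangle}\,d\nu(u)+M\ln\int_L e^{-\langle\theta,u\rangle}\,d\nu_{\varepsilon/2}(u). \tag{4}$$

The equation $\nabla\psi=0$ says that the two weighted measures in (4) have the same center of gravity $v$. The process calls $F$ at $v$.

- If $F(v)>0$, it intersects $P$ with $\{u:\langle F'(v),u-v\rangle\le0\}$.
- Otherwise it calls $f$, adds $v$ to $J$, and intersects $L$ with $\{u:\langle f'(v),u-v\rangle\le0\}$.

When (3) has no solution, the process returns the best point of $J$. This point is feasible. It is also $\varepsilon$-optimal, since a minimizer of $f$ over $K$ lies in $P\cap B$ and must therefore violate one of the inequalities in (3).

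The minimum in (4) exists. Indeed, (3) gives $x+\varepsilon B\subseteq L$. Hence $x'=x+\frac\varepsilon4(u_0-x)\in B$ satisfies

$$x'+\tfrac{\sigma\varepsilon}4B\subseteq P,\qquad x'+\tfrac\varepsilon2B\subseteq L. \tag{5}$$

Replacing $u$ by $u-x'$ in both exponents does not change $\psi$, and both integrals then tend to infinity with $\|\theta\|$.

**Theorem 1.** *Under the assumptions above, a deterministic method finds an $\varepsilon$-solution with at most $CT$ calls to $F$ and at most $Cm\Phi(\varepsilon)$ calls to the losses.*

**Demonstration.** We use two published inequalities and a lemma.

- A half-space whose boundary passes through the center of gravity of a log-concave density carries at most the fraction $1-1/e<e^{-0.45}$ of its mass. This is Grünbaum's inequality in the form given in [13].
- For a centered Gaussian measure $\gamma$, an origin-symmetric convex set $W$ and an origin-symmetric slab $W'$, one has $\gamma(W\cap W')\ge\gamma(W)\gamma(W')$ [14].

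**Lemma 1.** *Let $S$ be an intersection of $t\ge0$ half-spaces, and let $x+\delta B\subseteq S$, where $\|x\|\le2$ and $0<\delta\le1$. Then for every $\theta$*

$$\ln\int_S e^{\langle\theta,u\rangle}\,d\nu_\delta(u)\ge\langle\theta,x\rangle-C\Phi(\delta)-0.06\,t .$$

**Proof of Lemma 1.** Let $a_1,\dots,a_t$ be the unit normals of the half-spaces, and put

$$W=\{w:\ \|w\|\le2\tau\sqrt n,\ \ |\langle a_j,w\rangle|\le\delta\ \text{ for all }j\}.$$

The set $x+W$ lies in $S$ and in the support of $\nu_\delta$. Since $W=-W$, the integral is at least

$$e^{\langle\theta,x\rangle-\|x\|^2/(2\tau^2)}\int_W e^{\langle\theta-x/\tau^2,\,w\rangle}\,d\gamma_\tau(w)\ \ge\ e^{\langle\theta,x\rangle-2/\tau^2}\gamma_\tau(W).$$

Comparison of densities gives $\gamma_\tau(W)\ge(\delta/(2\tau))^n\gamma_{\delta/2}(W)$. Under $\gamma_{\delta/2}$ each slab has measure at least $0.95$, and the ball has measure at least $3/4$ by Markov's inequality. Thus $\gamma_{\delta/2}(W)\ge\frac34(0.95)^t$. Finally, $2/\tau^2\le C\Phi(\delta)$ and $n\ln(2\tau/\delta)\le\Phi(\delta)$. This proves Lemma 1.

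**Proof of Theorem 1.** We solve the $m+1$ programs in succession to accuracy $\varepsilon$. Halving $\varepsilon$ afterwards changes only the constants. Use the weights

$$M_1=\dots=M_m=\frac{3T}{m\Phi(\varepsilon)},\qquad M_{m+1}=mM_1 .$$

They are at least 1, because $\Phi(\varepsilon)\le\Phi(\sigma\varepsilon)$ and $\Phi(\varepsilon)\le3n\ln(1/\varepsilon)$. Also $\Phi(\varepsilon)\sum_iM_i=6T$.

Suppose process $i$ makes $a_i$ steps with $F(v)>0$ and $b_i$ steps with $F(v)\le0$. It is enough to show that

$$\sum_{i=1}^{m+1}(a_i+M_ib_i)\le CT. \tag{6}$$

Then there are at most $CT$ calls to $F$, and the number of calls to the losses is $\sum_{i\le m}b_i+mb_{m+1}\le CT/M_1\le Cm\Phi(\varepsilon)$.

Consider a process that started from $P_0$, has made $a$ and $b$ steps of the two kinds, and has not stopped. All its cuts have nonzero normals: $F'(v)\ne0$ when $F(v)>0$, and $f'(v)=0$ would stop the process. At the current $\theta$, a step multiplies one of the integrals in (4) by at most $e^{-0.45}$. Initially $\min\psi\le\psi(0)\le\ln\nu(P_0)$. Hence

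$$\min\psi\le\ln\nu(P_0)-0.45\,(a+Mb). \tag{7}$$

**Case A.** The first term attains the minimum in (2). Every process starts from $P_0=E^n$, with $\nu=\nu_{\sigma\varepsilon/4}$. Apply Lemma 1 to both integrals at the point $x'$ of (5). The terms linear in $\theta$ cancel, so

$$\min\psi\ge-C\Phi(\sigma\varepsilon)-CM\Phi(\varepsilon)-0.06\,(a+Mb).$$

Together with (7), this shows that the process stops. Its last step adds at most $M$ to $a+Mb$. Thus $a_i+M_ib_i\le C\Phi(\sigma\varepsilon)+CM_i\Phi(\varepsilon)$, and summation gives (6).

**Case B.** The second term attains the minimum. The first process starts from $P^{(0)}=E^n$, and process $i+1$ starts from the final polyhedron $P^{(i)}$ of process $i$. Take $\nu=\nu_\delta$ with $\delta=\min\{\sigma,n^{-1/2}\}$. Its density is proportional to $e^{-2n\|u\|^2}$ on $3B$.

Let $x$ satisfy (3), and put $\lambda=\varepsilon/8$. The map $y\mapsto(1-\lambda)x+\lambda y$ sends $P\cap3B$ into itself and increases the squared norm by at most 1. Let $x''$ be the image of the $\nu$-center of gravity of $P$. A change of variables and Jensen's inequality give

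$$\int_P e^{M\langle\theta,u\rangle}\,d\nu\ \ge\ \lambda^ne^{-2n}\,\nu(P)\,e^{M\langle\theta,x''\rangle}.$$

Since $\|x''-x\|\le\varepsilon/2$, we have $x''+\frac\varepsilon2B\subseteq L$. Lemma 1 applies to the second integral at $x''$, and the linear terms cancel again:

$$\min\psi\ge\ln\nu(P)-Cn\ln(1/\varepsilon)-CM\Phi(\varepsilon)-0.06\,Mb .$$

As $\nu(P)\ge\nu(K)>0$, comparison with (7) shows that the process stops, and that

$$0.39\,(a_i+M_ib_i)\le\ln\frac{\nu(P^{(i-1)})}{\nu(P^{(i)})}+Cn\ln\frac1\varepsilon+CM_i\Phi(\varepsilon). \tag{8}$$

The first terms on the right telescope. Lemma 1 with $\theta=0$ and $x=u_0$ bounds their sum by $C(n+\Phi(\sigma))+0.06\sum_ia_i$. Summing (8) therefore gives (6). This proves Theorem 1.

The lower bounds hold for a weaker task. Call a randomized method *successful* if, on every instance, with probability at least $2/3$ it returns a point $u\in E^n$ with $R_S(u)\le R_S^*+\varepsilon$. The point need not be feasible. Put

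$$\mu=m^{-2/(n-1)}.$$

**Theorem 2.** *In the worst case, every successful method makes at least*

1. *$cm\Phi(\varepsilon)$ calls to the losses;*
2. *$c\Phi(\sigma)$ calls to $F$, if $\sigma\sqrt n\le2^{-11}$;*
3. *$cT$ calls to $F$, if $n\ge3$ and $m\le(12^4\varepsilon)^{-n/16}$;*
4. *$c\,[mn\ln(\mu/\varepsilon)+\Phi(\sigma)]$ calls to $F$, if $\mu\ge400^2n\varepsilon$.*

*Statement 1 holds even if $F$ is known. Statements 2–4 hold even if the losses are linear and known.*

**Demonstration.** The building block is a version of the nested cubes of Nemirovsky and Yudin [5], analyzed by string guessing as in [6].

Let $k,\ell\ge1$, and let $s=(s^0,\dots,s^{\ell-1})$ be an array of signs, $s^d\in\{\pm1\}^k$. Put $z^0=0$, $z^{d+1}=z^d+4^{-d}s^d$, $\kappa=16^{-\ell}$, and

$$g_s(\xi)=\max_{0\le d<\ell}4^{-d}\Big(\|\xi-z^{d+1}\|_\infty-\tfrac12\,4^{-d}\Big),\qquad\xi\in E^k .$$

This function is convex and 1-Lipschitz for $\|\cdot\|_\infty$. Since $\|z^{e+1}-z^{d+1}\|_\infty\le4^{-d}/3$ for $e\ge d$,

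$$\|z^\ell\|_\infty\le\tfrac43,\qquad g_s(z^\ell)\le-\kappa,\qquad g_s(\xi)\le\|\xi\|_\infty+\tfrac12 . \tag{9}$$

A *scan* of $s$ at $\xi$ goes through the levels $d=0,1,\dots$. At level $d$ it reads the signs $s_i^d$ in order of decreasing $|\xi_i-z_i^d|$, breaking ties by index. The whole scan ends at the first sign with $s_i^d(\xi_i-z_i^d)\le0$, called a *miss*. A scan without a miss reads all $k\ell$ signs and is called *complete*.

**Lemma 2.** *If a scan ends with a miss, then $g_s(\xi)\ge\kappa$, and the signs read determine $g_s(\xi)$ and a subgradient at $\xi$.*

**Proof of Lemma 2.** Let the miss occur at level $d$ and coordinate $i$. Then $|\xi_i-z_i^{d+1}|=|\xi_i-z_i^d|+4^{-d}$, and no unread coordinate gives a larger value. So $N=\|\xi-z^{d+1}\|_\infty\ge4^{-d}$ is attained at a coordinate that was read.

Term $d$ of the maximum is at least $4^{-d}N/2\ge\kappa$. Every later term is at most $4^{-d-1}(N+4^{-d}/3)\le4^{-d}N/3$. Thus $g_s(\xi)$ is attained by an affine piece that depends only on the signs read. This proves Lemma 2.

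**Lemma 3.** *Consider instances indexed by arrays $s_1,\dots,s_p$ and a label $(j,\beta)\in\{1,\dots,p\}\times\{\pm1\}$. Calls of one kind are counted, and all other data are the same for all instances. Suppose that:*

- *each counted call specifies at most one array and a point at which to scan it;*
- *unless this is a complete scan of $s_j$, the answer is a fixed function of the call and the signs read;*
- *for given arrays, no output is correct for both labels $(j,1)$ and $(j,-1)$.*

*Then a successful method makes at least $pk\ell/6$ counted calls in the worst case.*

**Proof of Lemma 3.** Suppose the method makes at most $t$ such calls. Choose the signs and the label uniformly and independently, and fix the method's random choices so that its probability of success is at least $2/3$.

Form a reference run by answering with the fixed function. End it when the method stops or every array has been scanned completely. This run does not depend on the label, and it has at most $t$ calls.

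A sign read for the first time causes a miss with conditional probability at least $1/2$. There are at most $t$ misses, so the expected number of distinct signs read is at most $2t$. Hence $s_j$ is scanned completely with probability at most $2t/(pk\ell)$. If it is not, the true runs for $(j,1)$ and $(j,-1)$ both coincide with the reference run, and one of them fails. Therefore $\frac23\le\frac12+t/(pk\ell)$. This proves Lemma 3.

**Proof of Theorem 2.** We first record a choice of parameters. For $\delta\le2^{-6}$ and an integer $k_0\in[n/3,n]$, put

$$k=\min\{k_0,\lfloor(64\delta)^{-2}\rfloor\},\quad q=\frac1{\delta\sqrt k}.\qquad\text{Then }q\ge64\text{ and }k\ln q\ge c\Phi(\delta). \tag{10}$$

Indeed, if $k=k_0$ use $\Phi(\delta)\le n\ln(1+q^2)$. Otherwise $q\le64\sqrt2$ and $\Phi(\delta)\le\delta^{-2}=q^2k$.

Except in Stage 2, we take $p=\lfloor m/2\rfloor$ and index the states by pairs $i=(j,\beta)$. One state is repeated if $m$ is odd. We write $\chi_i=1$ if $i$ is the label and $\chi_i=0$ otherwise. Given $\eta\ge64\varepsilon$, we set

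$$\ell=\lfloor\log_{16}(\eta/(4\varepsilon))\rfloor\ge c\ln(\eta/\varepsilon),\qquad\Delta=\eta\kappa\ge4\varepsilon,\qquad \tilde g_i=\max\{g_{s_j},-\kappa\chi_i\}. \tag{11}$$

Thus $\min\tilde g_i=-\kappa\chi_i$, attained at the point $z^\ell$ of $s_j$. By Lemma 2, $\tilde g_i$ does not reveal $\chi_i$ unless the scan is complete.

**Stage 1. Calls to the losses.** Use (10) with $\delta=4\varepsilon$ and $k_0=n-1$, and take $\eta=q\varepsilon=1/(4\sqrt k)$. Write $u=(y,x)\in E^1\times E^{n-1}$, and let $Au=4\sqrt k\,(x_1,\dots,x_k)$. Define

$$F(u)=\max\{|y|,\|x\|\}-\tfrac12,\qquad r_i(u)=\max\{-\beta y,\ -\tfrac14+\eta\tilde g_i(Au)\}.$$

These functions are admissible, and $r_i^*=-\frac14-\Delta\chi_i$.

Let the label have sign $\beta$. By (9), the point $(\beta\Delta/2,0)$ has regret at most $\frac14+\frac\Delta2$ in every state. On the other hand, $R_S(u)\ge\frac14+\Delta-\beta y$. A correct output therefore has $\beta y>0$. Lemma 3, (10) and (11) give statement 1.

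**Stage 2. The cost of the Slater margin.** Use (10) with $\delta=32\sigma$ and $k_0=n-1$. The hypothesis of statement 2 gives $k=n-1$. Take $p=1$ and $\ell=\lfloor\log_{16}q\rfloor$, so that $\kappa\ge32\sigma\sqrt k$. The losses are $y$ and $-y$, repeated as needed, and

$$F(y,x)=\max\Big\{\frac{g_s(4\sqrt k\,x)}{4\sqrt k},\ \ \|u\|-1,\ \ 4\sigma\Big(\Big|y-\frac\beta4\Big|-\frac14\Big)\Big\}.$$

Taking $x=z^\ell/(4\sqrt k)$ shows that (1) holds and that the range of $y$ on $K$ is $[\frac{\beta-1}4,\frac{\beta+1}4]$. Thus $R_S(u)=\frac14+|y-\beta/4|$, and a correct output has $\beta y>0$.

After a miss, the first term of $F$ is at least $8\sigma$. The third term is at most $4\sigma|y|$. It is dominated by the first if $|y|\le2$, and by the second if $|y|\ge2$. So the oracle can answer from the first two terms. Lemma 3 gives statement 2.

**Stage 3. Many independent searches on one convex body.** Suppose we have unit vectors $c_j$, linear maps $A_j:E^n\to E^k$, numbers $b>0$ and $\eta\ge64\varepsilon$, and a convex function $G_0$ with $G_0(0)=-\frac14$ and $\{G_0\le0\}\subseteq B$. For $i=(j,\beta)$ write $c_i=\beta c_j$ and define

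$$G_i(u)=\langle c_i,u\rangle-b+\eta\tilde g_i(A_ju),$$

$$Z_i=\{u:\ \langle c_i,u\rangle-b+\eta(\|A_ju\|_\infty+1)>G_0(u)\}.$$

Assume the following three conditions.

(a) The sets $Z_i$ are pairwise disjoint.

(b) For every $i$, every $\|\xi\|_\infty\le2$ and every $t\in[0,\eta]$, some $u$ satisfies $G_0(u)\le0$, $A_ju=\xi$ and $\langle c_i,u\rangle=b+t$.

(c) The functions $G_0$ and $G_i$ are $1/(4\sigma)$-Lipschitz.

Take $F=4\sigma\max\{G_0,\max_iG_i\}$ and $r_i(u)=-\langle c_i,u\rangle$. By (9), $G_i\le G_0$ outside $Z_i$. The origin lies in no $Z_i$, since otherwise it would lie in all of them. Hence $F(0)=-\sigma$, and the instance is admissible.

We claim that

$$\max_{u\in K}\langle c_i,u\rangle=b+\Delta\chi_i. \tag{12}$$

The upper bound follows from $G_i\le0$. For equality, apply (b) with the point $z^\ell$ of $s_j$ and $t=\Delta\chi_i$. The resulting $u$ has $G_i(u)=0$ and lies in $Z_i$. By (a), all the other functions are at most $G_0(u)\le0$ there.

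Now let $i$ be the label, and let $u^*$ attain (12). The point $\frac{\Delta}{2(b+\Delta)}u^*$ is feasible. Its inner product with $c_i$ is $\Delta/2$. By (12), its inner product with each vector of the symmetric family $\{\pm c_j\}$ has absolute value at most $\Delta/2$. Hence $R_S^*\le b+\Delta/2$. Since $R_S(u)\ge b+\Delta-\langle c_i,u\rangle$, a correct output has $\langle c_i,u\rangle>0$. It cannot be correct for the opposite label.

A call outside all the sets $Z_i$ is answered from $G_0$. A call in $Z_i$ is answered from $G_0$ and $G_i$, using one scan. By Lemma 3, the number of calls to $F$ is at least

$$c\,mk\ln(\eta/\varepsilon). \tag{13}$$

To choose the vectors we use a packing fact. For $d\ge2$ and $0<\rho\le1$, the unit sphere of $E^d$ contains a symmetric $\rho$-separated set of at least $\rho^{-(d-1)}$ points. Indeed, the balls of radius $\rho$ around a maximal such set cover the sphere. Each covers at most the fraction $\rho^{d-1}$ of it, because surface area is monotone on convex bodies.

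**Stage 4. Statement 3.** The hypothesis implies $\varepsilon<12^{-4}$. Use (10) with $\delta=32\sigma\varepsilon$ and $k_0=\lfloor n/2\rfloor$. Write $u=(y,x)\in E^{n-k}\times E^k$, and put

$$\eta=\min\{q\varepsilon,\sqrt\varepsilon\},\qquad b=\tfrac12-\eta,\qquad A_ju=Au=4\sqrt k\,x,$$

$$G_0(u)=\max\Big\{\max\{\|y\|,\tfrac14\}-\tfrac12+\eta(\|Au\|_\infty-2)_+,\ \ \|u\|-1\Big\}.$$

Choose the vectors $\pm c_j$ in the $y$-space, $12\sqrt\eta$-separated. There are enough of them, because $n-k-1\ge n/4$ and so $(12\sqrt\eta)^{-(n-k-1)}\ge(12^4\varepsilon)^{-n/16}\ge m$.

Let $w=y/\max\{\|y\|,\frac14\}$. If $u\in Z_i$, then $\langle c_i,w\rangle>1-16\eta$. As $\|w\|\le1$, this gives $\|w-c_i\|<6\sqrt\eta$, and (a) follows. For (b), take $y=(b+t)c_i$ and $x=\xi/(4\sqrt k)$. For (c), note that $1+4\sqrt k\,\eta\le1+1/(8\sigma)\le1/(4\sigma)$.

If $\eta=q\varepsilon$, then (13) and (10) give $cm\Phi(\sigma\varepsilon)\ge cT$. Otherwise $q>\varepsilon^{-1/2}>64\sqrt2$, so $k=k_0$, and (13) gives $cmn\ln(1/\varepsilon)$. The remaining term $\Phi(\sigma)$ is covered by statement 2 if $\sigma\sqrt n\le2^{-11}$, and is at most $Cn$ otherwise.

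**Stage 5. Statement 4.** Take $k=n-1$ and $H=\mu/196$. Choose the vectors $\pm c_j$ in $E^n$ with separation $14\sqrt H=m^{-1/(n-1)}$. Let $O_ju\in E^k$ be the orthogonal projection of $u$ onto $c_j^\perp$, written in an orthonormal basis. Put

$$\eta=\frac H{2\sqrt k},\qquad b=\tfrac12-3H,\qquad A_j=2\sqrt{k/H}\,O_j,\qquad G_0(u)=\max\{\|u\|,\tfrac14\}-\tfrac12 .$$

The hypothesis gives $\eta/\varepsilon\ge\sqrt{\mu/\varepsilon}\ge64$. Since $\eta\|A_ju\|_\infty\le\sqrt H\|O_ju\|$, all the functions are 2-Lipschitz, which gives (c). The point required in (b) has $\|u\|^2\le(\frac12-2H)^2+H\le\frac14$.

For (a), let $u\in Z_i$, $w=u/\max\{\|u\|,\frac14\}$ and $d=\|w-c_i\|$. Then

$$d^2/2\le1-\langle c_i,w\rangle<16H+\sqrt H\,d,$$

so $d<7\sqrt H$. Now (13) gives $cmn\ln(\mu/\varepsilon)$, and the term $\Phi(\sigma)$ is handled as in Stage 4. This proves Theorem 2.

**Remark.** Wald's criterion $\max_ir_i$ leads to a single convex program. If the tolerance $F\le\varepsilon$ is allowed, it needs only $O(\varepsilon^{-2})$ constraint calls, whatever $m$ and $\sigma$ are [5]. For Savage's criterion a tolerance removes neither dependence. In particular, letting $\sigma\to0$ in statement 2 shows that the constrained problem of [2], where no Slater margin is assumed, admits no uniform convergence rate. This holds already for two states in the plane.

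**Remark.** The same bounds govern the computation of the $m$ optimal values $r_i^*$ to accuracy $\varepsilon$. The method of Theorem 1 produces these values, and in every construction above they reveal the label.

It remains to treat very many states. Here it pays to learn the feasible set first.

**Theorem 3.** *Suppose the losses are known explicitly. A deterministic method finds an $\varepsilon$-solution with at most*

$$C\Phi(\sigma)+\min\big\{Cmn\ln(2+\mu/\varepsilon),\ (C/\varepsilon)^{(n-1)/2}\big\} \tag{14}$$

*calls to $F$. The bound with the second term also holds for an infinite set of states. If $\mu\ge400^2n\varepsilon$, then (14) is optimal up to an absolute factor.*

*For fixed $n$, all sufficiently small $\varepsilon$ and every $m\ge2$, the optimal number of calls to $F$, deterministic or randomized, is of order*

$$\ln\frac1\sigma+\min\{m,D\}\ln\Big(2+\frac Dm\Big),\qquad D=\varepsilon^{-(n-1)/2}, \tag{15}$$

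*with constants depending only on $n$.*

**Demonstration.** We use the covering theorem of Arya, da Fonseca and Mount [15]. If $P$ is a convex body with centroid $z'$ and $0<h\le1$, then $P$ is covered by at most $C^nh^{-(n-1)/2}$ sets $x_j+X_j$, where $X_j=-X_j$ is a convex body and

$$x_j+2X_j\subseteq z'+(1+h)(P-z').$$

Each $X_j$ is covered by at most $49^n$ translates of $X_j/24$ with centers in $X_j$. So, after increasing $C$, the factor 2 may be replaced by 24.

**Lemma 4.** *There is an absolute constant $C_1$ with the following property. For $0<H\le1$, at most $C\Phi(\sigma)+(C_1/H)^{(n-1)/2}$ calls to $F$ suffice to find a convex body $P$ and a point $z\in K$ with*

$$K\subseteq P\subseteq B,\qquad P-z\subseteq(1+H)(K-z). \tag{16}$$

**Proof of Lemma 4.** Start from $P=B$ and retain every cut obtained at an infeasible point. The total decrease of $\ln\operatorname{vol}P$ is at most $n\ln(1/\sigma)\le\Phi(\sigma)+n\ln n$.

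By *centering* we mean calling $F$ at the centroid of the current $P$ until that centroid is feasible. It costs one call plus at most three times the resulting decrease of $\ln\operatorname{vol}P$.

**Stage 1.** We build a simplex in $K$ by optimizing in successive directions, as in [16]. Centering gives $v_0\in K$. Given $v_0,\dots,v_{j-1}$, where $j\le n$, choose a nonconstant affine function $\varphi_j$ that vanishes on them, and set $b=0$.

While $\max_P|\varphi_j|>2b$, choose a sign $\beta$ with $\max_P\beta\varphi_j=\max_P|\varphi_j|$. Call $F$ at the centroid $v$ of $S_\beta=P\cap\{\beta\varphi_j\ge b\}$. If $v$ is feasible, set $v_j=v$ and $b=\beta\varphi_j(v)$.

Either outcome cuts $S_\beta$ through its centroid. Before the call, $S_\beta$ contains the image of $P$ under the homothety of ratio $1/4$ centered at a maximizer of $\beta\varphi_j$. Hence the loop costs at most $Cn$ calls plus $C$ times the decrease of $\ln\operatorname{vol}P$. At its end, $0<\max_P|\varphi_j|\le2|\varphi_j(v_j)|$.

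After $n$ such loops, write any $x\in P$ as $v_0+\sum_j\lambda_j(v_j-v_0)$. Evaluating $\varphi_j$ gives $|\lambda_j|\le2(1+\sum_{i>j}|\lambda_i|)$, so $1+\sum_j|\lambda_j|\le3^n$. Thus (16) holds at the barycenter $z$ of the simplex, with $(n+1)3^n$ in place of $H$.

**Stage 2.** Suppose (16) holds with some parameter $H'>0$. We show how to halve it. Perform centering, obtaining the centroid $z'\in K$ of $P$. For this step, place the origin at $(z+z')/2\in K$, so that $z'=-z$. Then

$$P\subseteq(1+H')K+H'z'\subseteq(1+2H')K .$$

Take the covering with $h=\min\{H',1\}$. It satisfies

$$x_j+24X_j\subseteq(1+h)P+hz\subseteq(1+6H')K. \tag{17}$$

Call $F$ once at each point $y_j=x_j/(1+H'/4)$.

If $y_j\in K$, then (17) gives

$$x_j+X_j=\tfrac{23}{24}x_j+\tfrac1{24}(x_j+24X_j)\subseteq(1+H'/2)K .$$

If $y_j\notin K$, then $\langle F'(y_j),y_j\rangle>0$ because $0\in K$. The cut can therefore be written as $\langle a,u\rangle\le1$, with $\langle a,x_j\rangle=1+H'/4$. For $w\in X_j$, (17) gives $\langle a,x_j-24w\rangle\le1+6H'$, whence $\langle a,w\rangle>-H'/4$. So the cut removes all of $x_j+X_j$.

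The new $P$ therefore satisfies (16) with parameter $H'/2$, with the current origin as its point $z$.

There are at most $Cn$ halvings with $H'\ge1$, and the bounds for the later ones form a geometric progression. Terms polynomial in $n$ are absorbed into $C_1^{(n-1)/2}$. This proves Lemma 4.

**Proof of Theorem 3.** Given (16), the map $\pi(x)=z+(x-z)/(1+H)$ sends $P$ into $K$ and moves each point by at most $2H$. Let $f$ be a known convex 1-Lipschitz function, with minimum $f_P$ over $P$ and $f^*$ over $K$. Then

$$f_P\le f^*\le f_P+2H,$$

and $\pi$ maps a minimizer over $P$ to a feasible $2H$-minimizer. With $H=\varepsilon/4$, all the internal programs and the external one are thus solved without further calls. This gives the second bound in (14), for any set of states.

For the first bound take $H=C_1\mu$. If $H>1$, it follows from Theorem 1. Otherwise Lemma 4 costs $C\Phi(\sigma)+m$ calls. Put $\delta=\min\{\varepsilon/2,H\}$ and

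$$S=\{u\in P:f(u)\le f_P+3H\},\qquad K_t=\{u\in K:f(u)\le f^*+t\}.$$

Then $K_\delta\subseteq S$ and $\pi(S)\subseteq K_{5H}$. By convexity, $K_\delta$ contains a copy of $K_{5H}$ scaled by $\delta/(5H)$. Consequently

$$\operatorname{vol}S\le(10H/\delta)^n\operatorname{vol}K_\delta .$$

Run the ordinary center of gravity method [4] from $S$, cutting by $F'$ at infeasible points and by $f'$ at feasible ones. No point of $K_\delta$ is removed until a feasible $\delta$-minimizer has been visited. This happens within $3n\ln(10H/\delta)+1$ calls. Doing so for the $m+1$ programs gives the first bound in (14). Statement 4 of Theorem 2 shows that it is optimal in the stated range.

Finally, fix $n$. Then $\Phi(\sigma)$ has order $\ln(1/\sigma)$, and $\mu/\varepsilon=(D/m)^{2/(n-1)}$. So (14) gives the upper bound in (15). Let $m_0=\lfloor(400^2n\varepsilon)^{-(n-1)/2}\rfloor$. For small $\varepsilon$ it is at least 2 and has order $D$. Statement 4 gives the lower bound for $m\le m_0$. For larger $m$, use the instances with $m_0$ states and repeat a state. This proves Theorem 3.

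**Conclusions.** For Lipschitz convex data with a Slater margin, a single method is optimal in both loss calls and constraint calls whenever $n\ge3$ and $2\le m\le(12^4\varepsilon)^{-n/16}$. In this range, finding a Savage decision costs as much, up to a constant factor, as computing all the internal optimal values. Keeping the constraint cuts from one program to the next nevertheless makes the cost of a thin feasible set a one-time charge. For known losses in fixed dimension, (15) gives the answer for every $m\ge2$.

Two matters are left open. When $n$ grows and $m$ lies outside the ranges of both statements 3 and 4 of Theorem 2, we have not determined the number of constraint calls up to an absolute factor. Also, the methods use exact centers of gravity and coverings, and we make no claim about their arithmetic cost.
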